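# Debiasing Evaluations That Are Anonymous

Claude

*Autonomous unpublished manuscript*

## Abstract

Students who receive higher grades tend to give higher course ratings. Wang, Stelmakh, Wei and Shah model this bias by a known partial ordering, and correct it by matching each rating to the grade of its author. Course evaluations, however, are usually anonymous. We ask how well the bias can be removed when only the unordered ratings of each course are available and the amounts of bias and noise are unknown. For a fixed number $d$ of courses with $n$ students each, we determine the minimax squared error under every partial ordering, up to constants. Its worst case is of order $n^{-1/(k_d+1)}$, where $k_d$ is the largest degree of an equal-weight quadrature with $d$ nodes for the normal distribution. This gives $n^{-1/4}$ for two to five courses and $n^{-1/6}$ for six to twenty-one courses, on instances where linked ratings give $n^{-1}$. For total orderings we also find the exponent when $d=n^{o(1)}$ grows. Additional courses first hurt and then help, with the transition at $\log d\sim2\sqrt{\log n}$.

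## 1 Introduction

A rating often reflects how the rater has been treated. Students with good grades think better of their instructors, and authors of accepted papers think better of their reviewers. Wang, Stelmakh, Wei and Shah [1] call this outcome-induced bias. They encode the known outcomes as a partial ordering on the biases, and estimate the true qualities under that constraint.

Their estimator needs to know which rating came from which person. A university that promises anonymity does not have this information. It knows the grades awarded in a course and the ratings that the course received, but it cannot pair them. We therefore ask: *how much does anonymity cost?*

The question does not arise in the two regimes analyzed in the arXiv version of [1]. Without bias, one uses the sample mean, which needs no pairing. Without noise, sorting the ratings of a course reveals the grade behind each of them. We show that the situation is very different when bias and noise are present in unknown amounts. For any fixed number of courses, the bias can still be removed consistently. But the rate can be far slower, and it is governed by a classical problem in numerical integration.

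### 1.1 Our contributions

We formulate the anonymous problem (Section 2) and give an estimator that reads the amount of bias from the shape of the rating distributions (Section 3). For a fixed number of courses, this estimator is minimax-optimal up to constants under every partial ordering (Section 4.2).

We then identify the worst ordering (Section 4.3). Bias is hard to detect when it looks like Gaussian noise within each course. Since the pooled bias is Gaussian too, the $d$ course averages of the bias must then imitate a Gaussian. The number of moments that $d$ equally weighted points can match gives the exact exponent. We also show that the number of distinct grades limits the damage (Section 4.4).

Finally, we let $d$ grow (Section 4.5). More courses can match more moments, which makes the problem harder. Under a total ordering, they also expose the bias through the fluctuations of the sample variances. We prove that these two effects together determine the worst-case exponent.

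### 1.2 Related work

The model is that of [1]. To our knowledge its anonymous version has not been studied.

Regression without pairing is known as shuffled, uncoupled or unlinked regression. Rigollet and Weed [2] and Durot and Mukherjee [3] give minimax rates for a monotone regression function, and Abid, Poon and Zou [4] use moment estimators in the linear case. In our problem each course has a free intercept, and the intercepts are the target. The course means therefore carry no information about the amount of bias.

The closest statistical precedent is the stochastic frontier model, in which a half-normal term is added to Gaussian noise. There the mean is corrected using the third moment of the residuals [5], and the Fisher information is singular at zero skewness [6]. Our estimator extends this correction to moments of any order. Rates determined by moment matching are familiar for Gaussian mixtures [7, 8, 9]. Here the observed samples are not finite Gaussian mixtures, and the moment problem arises from a constraint that ties the courses together.

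Our lower bounds build on Han and Niles-Weed [10], who compare permutation mixtures with product measures. We borrow their orthogonal expansion and their use of elementary symmetric polynomials and complex Gaussians. We need a version with an arbitrary reference measure and an additional random shift, and we prove it directly.

Equal-weight, or Chebyshev-type, quadrature goes back to Chebyshev and Bernstein; see [11, 12]. We use Bernstein's obstruction and an existence theorem of Kane [13].

## 2 Problem formulation

There are $d\ge2$ courses with $n$ students each. Put $N=dn$. Student $j$ of course $i$ gives the rating
$$y_{ij}=x_i^*+\sigma g_{ij}+\eta z_{ij}.$$
Here $x_i^*$ is the quality, $\sigma g_{ij}$ is the bias, and $\eta z_{ij}$ is the noise. The outcomes define a known partial ordering $\mathcal O$ on $[d]\times[n]$. We keep the distributional assumptions of [1].

- **(A1) Noise.** The $z_{ij}$ are i.i.d. $\mathcal N(0,1)$ and independent of $G=(g_{ij})$.
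- **(A2) Bias.** The matrix $G$ is obtained by drawing $N$ i.i.d. $\mathcal N(0,1)$ values and arranging them along a uniformly random total ordering consistent with $\mathcal O$.

An *anonymous* estimator receives $\mathcal O$ and, for each course $i$, the multiset $\{y_{i1},\dots,y_{in}\}$.

**Goal.** We study the minimax risk
$$R(\mathcal O)=\inf_{\widehat x\text{ anonymous}}\ \sup_{\substack{x^*\in\mathbb R^d\\ \sigma,\eta\ge0,\ \sigma^2+\eta^2\le1}}\ \frac1d\,\mathbb E\|\widehat x-x^*\|_2^2 .$$

## 3 Proposed estimator

Let $F_i$ be the law of $g_{iJ}$, where $J$ is uniform on $[n]$, and let $\mu_i$ be its mean. The average of the $F_i$ is $\mathcal N(0,1)$. Its variance splits into a between-course part and a within-course part:
$$\varepsilon^2=\frac1d\sum_i\mu_i^2,\qquad s^2=1-\varepsilon^2 .$$
The sample mean $\bar y_i$ has expectation $x_i^*+\sigma\mu_i$. The task is thus to estimate $\sigma$.

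Define the normalized Hermite polynomials with variance parameter $v\in\mathbb R$ by
$$\sum_{l\ge0}H_l(u;v)\frac{t^l}{\sqrt{l!}}=e^{tu-vt^2/2},$$
and write $h_l=H_l(\cdot\,;1)$. Set
$$\alpha_{il}=\int H_l(x-\mu_i;s^2)\,dF_i(x),\qquad \Delta_l=\max_i|\alpha_{il}| .$$
These numbers depend only on $\mathcal O$, and they measure how far $F_i$ is from $\mathcal N(\mu_i,s^2)$. We have $\Delta_1=0$, while $\Delta_2$ measures unequal variances and $\Delta_3$ measures skewness.

Fix $l\ge2$ with $\Delta_l>0$, and a course $i$ with $|\alpha_{il}|=\Delta_l$. Compute
$$\widehat v=\frac1N\sum_{i',j}(y_{i'j}-\bar y_{i'})^2,\qquad \widehat T=\frac1n\sum_jH_l(y_{ij}-\bar y_i;\widehat v).$$
With $[\cdot]_0^1$ denoting truncation to $[0,1]$, the estimator of order $l$ is
$$\widehat\sigma=\big([\widehat T/\alpha_{il}]_0^1\big)^{1/l},\qquad \widehat x^{(l)}=(\bar y_{i'}-\widehat\sigma\mu_{i'})_{i'\in[d]} .$$

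## 4 Theoretical guarantees

### 4.1 Preliminaries

In Sections 4.2–4.4, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $d$.

Following [1], a *group ordering* divides the students into groups, such as letter grades. The groups are totally ordered, and students within a group are incomparable. A group ordering satisfies the *all $c$-fraction assumption* if every course has at least $cn$ students in every group.

**Definition 1 (Quadrature degree).** Points $a_1,\dots,a_d\in\mathbb R$, not necessarily distinct, form a *quadrature of degree $k$* if their empirical distribution has the same first $k$ moments as $\mathcal N(0,1)$. Equivalently, $\sum_ih_l(a_i)=0$ for $1\le l\le k$. Let $k_d$ be the largest degree attainable with $d$ points.

**Proposition 2.** *We have $k_d=3$ for $2\le d\le5$ and $k_d=5$ for $6\le d\le21$. As $d\to\infty$, $k_d=(1+o(1))\log d$.*

We claim no novelty for this proposition. Appendix A derives it by known methods, together with a quantitative form that we need.

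### 4.2 The estimator is minimax-optimal under every ordering

Define, with the convention $1/0=\infty$,
$$\rho(\mathcal O)=\min\Big\{1,\ \inf_{l\ge2}(n\Delta_l^2)^{-1/l}\Big\}.$$
Informally, this is the largest value of $\sigma^2$ that no moment of the ratings can detect.

**Theorem 3.** *For every $n$ and every partial ordering $\mathcal O$,*
$$R(\mathcal O)\asymp\frac1n+\varepsilon^2\rho(\mathcal O).$$
*The rate is attained either by the sample mean or by some $\widehat x^{(l)}$, and the choice depends only on $\mathcal O$.*

Appendix B.3 contains the proof. The biases can be strongly dependent, yet only the $d$ one-dimensional laws $F_i$ affect the rate.

### 4.3 Equal-weight quadrature determines the worst case

**Theorem 4.** *For every fixed $d\ge2$,*
$$\max_{\mathcal O}R(\mathcal O)\asymp n^{-1/(k_d+1)} .$$
*For all large $n$, this rate is attained by*

*(a) a group ordering with $k_d+1$ groups that satisfies the all $c$-fraction assumption, and under which linked ratings can be debiased with risk at most $C/n$;*

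*(b) a total ordering.*

We prove this in Appendix B.4. In the hard instance every instructor awards every grade, and the leniencies of the instructors follow the nodes of an optimal quadrature.

### 4.4 Few grades limit the cost of anonymity

Let $R_r$ be the maximum of $R(\mathcal O)$ over group orderings with at most $r$ groups.

**Theorem 5.** *For every $r\ge2$,*
$$c\,n^{-1/\min\{r,\,k_d+1\}}\le R_r\le C\,n^{-1/\min\{2r,\,k_d+1\}} .$$
*For pass/fail grades and even $d$, we have $R_2\asymp n^{-1/4}$.*

See Appendix B.5. Under (A2) the ordering also generates the bias. Finer grades therefore allow a smoother bias distribution, which is harder to tell apart from noise.

### 4.5 More courses first hurt and then help

Let $R_{\rm tot}$ be the maximum of $R(\mathcal O)$ over total orderings.

**Theorem 6.** *Suppose that $n,d\to\infty$ with $\log d=o(\log n)$. Then*
$$\log\frac1{R_{\rm tot}}=(1+o(1))\max\Big\{\frac{\log n}{\log d},\ \frac{\log d}{4}\Big\}.$$
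*If $\log d\le2\sqrt{\log n}$, the same formula holds for the maximum over all partial orderings.*

The proof is in Appendix B.6. Within this range the risk peaks at $\log d\sim2\sqrt{\log n}$, where it equals $\exp(-(\tfrac12+o(1))\sqrt{\log n})$.

The second term comes from a different estimator. A total ordering almost determines the biases, so the sample variances fluctuate less than they would under pure noise. The shortfall is proportional to $\sigma^4$, and $d$ courses measure it with accuracy $d^{-1/2}$.

## 5 Examples

We apply Theorem 3 to the three orderings simulated in [1, Section 5.1]. Lemma 11 below gives the moments of each $F_i$ up to $O(n^{-1/2})$.

- **Interleaving total ordering.** Here $\varepsilon=O(\sqrt{\log n}/n)$, so $R\asymp n^{-1}$.
- **Non-interleaving total ordering, $d=3$.** The $F_i$ approach the three thirds of the normal distribution. Their variances are not all equal, so $R\asymp n^{-1/2}$.
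- **Binary ordering.** Let half of the courses have pass rate $(1+\theta)/2$ and the other half $(1-\theta)/2$, where $0<\theta\le1$. The first three moments of $F_i$ approach $\pm m$, $1$ and $\pm2m$, where $m=\theta\sqrt{2/\pi}$. The variances agree, and the third cumulants approach $\pm m(2m^2-1)$. The pass rates of 90% and 10% used in [1] give $R\asymp n^{-1/3}$.

In the last example the third cumulant vanishes at $\theta=\sqrt\pi/2$, that is, at pass rates of about 94.3% and 5.7%. There the rate drops to $n^{-1/4}$.

## 6 Discussion

For any fixed number of courses, anonymous ratings can be debiased under every ordering. The cost of anonymity depends on how closely the bias within each course imitates noise.

**Open problems.** Theorem 5 leaves a factor of two in the exponent for general $r$. We also do not know the worst case over all partial orderings beyond $\log d=2\sqrt{\log n}$.

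**Limitations.** The upper bounds use the Gaussian shapes in (A1) and (A2). The estimator needs the numbers $\mu_i$ and $\alpha_{il}$. For group orderings these follow from moments of normal order statistics, but we do not study their computation in general. The constants for fixed $d$ are not optimized.

# Appendices

Throughout, $\gamma=\mathcal N(0,1)$, $\Phi$ is its distribution function, and $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$.

## A Auxiliary results

For $k\ge2$, define
$$\beta(d,k)=\min_{\|a\|_2^2=d}\ (2+\|a\|_\infty)^{-k}\max_{1\le q\le k}\Big|\frac1d\sum_ih_q(a_i)\Big| .$$
By compactness, $\beta(d,k)>0$ if and only if $k>k_d$. Note that $k_d<2d$, since $\prod_i(x-a_i)^2$ has a positive Gaussian integral.

**Lemma 7.** *As $d\to\infty$, there are integers $k^-,k^+=(1+o(1))\log d$ such that*

*(a) some quadrature of degree $k^-$ has $d$ nodes, all with $a_i^2\le2k^-+1$;*

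*(b) $\beta(d,k^+)\ge(k^+)^{-Ck^+}$ for a universal constant $C$.*

### A.1 Proof of Lemma 7

**Part (a).** We use the following case of [13, Theorem 4]. Let $\nu$ be a probability measure on a compact interval $I$. Suppose that every polynomial $p$ of degree at most $k$ with $\int p\,d\nu=0$ satisfies $\max_I|p|\le K\max_Ip$. Then for every $d>(k-1)(K+1)$, some $d$ points of $I$ match the first $k$ moments of $\nu$.

Take $k=2m$ and $I=\{x:x^2\le4m+1\}$. Let $\nu$ be the Gauss–Hermite rule with $m+1$ nodes. It matches these moments of $\gamma$ and is supported in $[-2\sqrt m,2\sqrt m]$.

Given $p$ as above, put $M=\max_Ip$. The Markov–Lukács theorem [16, §1.21] gives
$$M-p=p_1^2+(4m+1-x^2)p_2^2,\qquad \deg p_1\le m,\quad \deg p_2\le m-1 .$$
The recurrence $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ implies $\|xp_2\|_\gamma^2\le4m\|p_2\|_\gamma^2$. Integrating against $\gamma$, we get $M\ge\|p_1\|_\gamma^2+\|p_2\|_\gamma^2$.

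Cramér's inequality $|h_j(x)|\le Ce^{x^2/4}$ and Cauchy–Schwarz now give $M-p\le Cm^2e^{2m}M$ on $I$. Hence $d>Cm^3e^{2m}$ suffices. Take $k^-=2m$ for the largest such $m$.

**Part (b).** We first show that
$$h_q(x)^2\ge e^{2q-1}/\sqrt q\qquad\text{for }x\ge2\sqrt q. \tag{1}$$
The ratios $r_j=\sqrt{j+1}\,h_{j+1}(x)/h_j(x)$ satisfy $r_0=x$ and $r_j=x-j/r_{j-1}$. By induction, for $j<q$,
$$r_j\ge\tfrac12\big(x+\sqrt{x^2-4j}\big)\ge\sqrt q+\sqrt{q-j}.$$
Since $\int_0^1\log(1+\sqrt u)\,du=1/2$, multiplying gives $\sqrt{q!}\,h_q(x)\ge(eq)^{q/2}$. Now (1) follows from $q!\le e\sqrt q\,(q/e)^q$.

Let $q$ be the least integer for which the right side of (1) exceeds $2d$. Put $m=\lceil(\sqrt q+3)^2\rceil$ and $k^+=2m$. Fix $a$ with $\|a\|_2^2=d$, let $\nu$ be its empirical law, and set $\delta=\max_{1\le l\le2m}|\int h_l\,d\nu|$. Every polynomial $p$ of degree at most $2m$ satisfies
$$\Big|\int p\,d(\nu-\gamma)\Big|\le\sqrt{2m}\,\delta\,\|p\|_\gamma . \tag{2}$$

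If some $a_i\ge2\sqrt q$, then by (1) the left side of (2) is at least $1$ for $p=h_q^2$. Otherwise, take $J=\lceil\sqrt m\rceil$ and $p=(x-2\sqrt q)\big(\sum_{j=m-J}^{m-1}h_j\big)^2$. Then $\int p\,d\nu\le0$, whereas the recurrence gives
$$\int p\,d\gamma\ge2(J-1)(\sqrt m-1)-2J(\sqrt m-3)\ge1 .$$
In both cases $\|p\|_\gamma\le m^{Cm}$, because $|h_j(x)|\le(1+|x|)^j$. Thus $\delta\ge m^{-Cm}$.

Finally, apply (2) to $p=x^{2m}$. Since $d\le e^{2m}$,
$$\|a\|_\infty^{2m}\le d\,m^{Cm}(1+\delta)\le m^{C'm}\delta .$$
As $\|a\|_\infty\ge1$, part (b) follows. ∎

### A.2 Proof of Proposition 2

Lemma 7 gives the asymptotic formula. Any symmetric set of nodes with variance one has degree $3$.

For nodes of degree $4$, Newton's identities show that the second, third and fourth elementary symmetric functions equal $-d/2$, $0$ and $d(d-6)/8$. This is impossible for $d\le3$, where the fourth must vanish. For $d=4,5$ it violates Newton's inequality.

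For $d\ge6$, the symmetric configurations with variance one form a connected set. On this set the fourth moment ranges from at most $d/(d-1)$ to $d/2$. It therefore takes the value $3$, and so $k_d\ge5$.

Suppose now that the nodes have degree $6$. The polynomial $h_4(x)(x^2-3+\sqrt6)$ is a positive multiple of $(x^2-3-\sqrt6)(x^2-3+\sqrt6)^2$, and it has mean zero. The nodes cannot all satisfy $a_i^2=3-\sqrt6$, so one of them has $a_i^2\ge3+\sqrt6$. The matrix $(h_l(a_i)/\sqrt d)_{i\in[d],\,0\le l\le3}$ has orthonormal columns, so its rows have norm at most one. At that node, $d\ge\sum_{l\le3}h_l(a_i)^2\ge12+4\sqrt6>21$. ∎

## B Proofs

### B.1 Notation

Put
$$\tau^2=\sigma^2s^2+\eta^2,\qquad u_{ij}=\sigma(g_{ij}-\mu_i)+\eta z_{ij},\qquad T_{il}=\frac1n\sum_jH_l(u_{ij};\tau^2),$$
and $A=1+(1+\sqrt{2\log d})^2>4$. We write $\mathsf e_q$ for the $q$-th elementary symmetric polynomial. Constants may depend on $d$ in Sections B.3–B.5. Elsewhere they are universal unless indicated.

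### B.2 Preliminaries

**Hermite polynomials.** The generating function gives $H_l(tu;t^2v)=t^lH_l(u;v)$ and $\partial_uH_l=\sqrt l\,H_{l-1}$. It also gives
$$H_l(u+u';v+v')=\sum_{q=0}^l\binom lq^{1/2}H_q(u;v)H_{l-q}(u';v'),\qquad |H_l(u;v)|\le\big(|u|+\sqrt{|v|}\big)^l. \tag{3}$$
The inequality holds because the coefficient of $u^{l-2q}v^q$ has absolute value at most $\binom l{2q}$. For $\xi\sim\mathcal N(0,w)$, orthogonality and (3) yield
$$\mathbb EH_l(\xi+u;w+v)=H_l(u;v),\qquad \mathbb EH_l(\xi+u;w+v)^2\le\big(w+(|u|+\sqrt{|v|})^2\big)^l. \tag{4}$$

**Poincaré inequality.** By (A2), $G$ is a standard Gaussian vector conditioned on the convex cone defined by $\mathcal O$. The Brascamp–Lieb inequality [14] therefore gives
$$\operatorname{Var}f(G,Z)\le\mathbb E\|\nabla f(G,Z)\|^2 . \tag{5}$$

**Testing.** Observing a multiset is equivalent to observing its entries in uniformly random order. We use Le Cam's bound in the following form. Suppose that a law with $x^*=0$ is within total variation $1/2$ of a mixture of laws with $\|x^*\|_2^2/d\ge\delta$. Then $R(\mathcal O)\ge\delta/16$.

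The next four lemmas are proved in Section B.7.

**Lemma 8.** *We have $|\mu_i|\le\sqrt{2\log d}$ and $\mathbb ET_{i1}^2\le1/n$. For every $l$,*
$$\mathbb ET_{il}=\sigma^l\alpha_{il},\qquad \frac1n\sum_j\mathbb EH_l(u_{ij};\tau^2)^2\le dA^l,\qquad \operatorname{Var}T_{il}\le\frac{d(2A)^l}n .$$
*In particular, $\Delta_l^2\le dA^l$.*

**Lemma 9.** *We have $\mathbb E\min\{1,|\widehat v-\tau^2|\}^2\le9/n$. The risk of $\widehat x^{(l)}$ is at most*
$$\frac{34}n+40A\,\varepsilon^2\Big(\frac d{n\Delta_l^2}\Big)^{1/l}.$$

**Lemma 10.** *Let $Q$ be a probability measure. Let $(1+\psi_j)Q$, $j\in[n]$, be probability measures with $\psi_j\in L^2(Q)$, possibly depending on a random sign $\omega$. Given $\omega$, draw independently from these measures and shuffle the draws. Call the resulting unconditional law $P$.*

*Identify each $\psi_j$ with its coordinates in a real orthonormal basis. Let $\zeta_l$ be i.i.d. standard complex Gaussians, and put $X_j=n^{-1/2}\sum_l\psi_{jl}\zeta_l$. Then*

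*(a) $\chi^2(P\|Q^{\otimes n})\le\sum_{q\ge1}e^q\,\mathbb E_\zeta|\mathbb E_\omega\mathsf e_q(X)|^2$;*

*(b) for each $\omega$, $\mathbb E_\zeta|\mathsf e_q(X)|^2\le2(4M)^q$, where $M=\frac1n\|\sum_j\psi_j\|^2+\frac1n\sum_j\|\psi_j\|^2$;*

*(c) if the $\psi_j$ do not depend on $\omega$, then $\mathrm{TV}(P,Q^{\otimes n})\le5\sqrt M$.*

For a group ordering, let $n_{i\kappa}$ be the number of students of course $i$ in group $\kappa$, and let $N_\kappa=\sum_in_{i\kappa}$. Divide $\mathbb R$ into consecutive intervals $I_\kappa$ with $\gamma(I_\kappa)=N_\kappa/N$. Let $w_i$ be the step function equal to $d\,n_{i\kappa}/N_\kappa$ on $I_\kappa$.

**Lemma 11.** *For every group ordering and every polynomial $p$,*
$$\Big|\int p\,dF_i-\int p\,w_i\,d\gamma\Big|\le\sqrt{\frac dn}\int|p'|\sqrt{\Phi(1-\Phi)}\,dx .$$

### B.3 Proof of Theorem 3

The sample mean has risk at most $1/n+\varepsilon^2$. Together with Lemma 9, this gives the upper bound. The submodel $\sigma=0$, $\eta=1$ gives $R(\mathcal O)\ge1/n$.

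For the remaining term, let $\sigma^2=c_0\rho(\mathcal O)$ with $c_0\le1/4$. Compare the following two admissible hypotheses.

- The quality is $x^*=0$, there is no bias, and the noise variance is $1/2$.
- The quality is $x^*=-\sigma\mu$, the bias level is $\sigma$, and $\eta^2=1/2-\sigma^2s^2$.

Under the first, the ratings are i.i.d. from $Q=\mathcal N(0,1/2)$. Under the second, they are independent given $G$, with laws $(1+\psi_{ij})Q$. Here $\psi_{ij}\in L^2(Q)$, since $0<\eta^2\le1/2$. By (4), its coordinates in the basis $h_l(\sqrt2\,y)$ are
$$(2\sigma^2)^{l/2}H_l(g_{ij}-\mu_i;s^2),\qquad l\ge1 .$$

Let $M_i$ be the quantity $M$ of Lemma 10 for course $i$. Lemma 8, applied with bias level $1$ and no noise, gives
$$\mathbb EM_i\le\sum_{l\ge1}(2\sigma^2)^l\big(n\Delta_l^2+2d(2A)^l\big)\le\sum_{l\ge1}(2c_0)^l\big(1+2d(2A)^l\big).$$
The last step uses $n\Delta_l^2\rho(\mathcal O)^l\le1$ and $\rho(\mathcal O)\le1$.

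By convexity and Lemma 10(c), the two hypotheses are at total variation distance at most $5\sum_i\sqrt{\mathbb EM_i}$. This is at most $1/2$ when $c_0$ is small in terms of $d$. Hence $R(\mathcal O)\ge c_0\varepsilon^2\rho(\mathcal O)/16$. ∎

### B.4 Proof of Theorem 4

**Step 1: The course averages form an approximate quadrature.** If $\varepsilon=0$, then $R(\mathcal O)\le1/n$. Otherwise put $a_i=\mu_i/\varepsilon$, so that $\|a\|_2^2=d$. Use (3) to expand $h_q(x)=H_q((x-\mu_i)+\mu_i;\,s^2+\varepsilon^2)$. Integrate against $F_i$ and average over $i$. Since the $F_i$ average to $\gamma$, for $q\ge1$ we obtain
$$\frac1d\sum_ih_q(a_i)=-\sum_{l=2}^q\binom ql^{1/2}\varepsilon^{-l}\,\frac1d\sum_i\alpha_{il}h_{q-l}(a_i).$$
The right side has absolute value at most $(2+\|a\|_\infty)^q\max_{1\le l\le q}\Delta_l\varepsilon^{-l}$. Therefore, for every $k\ge2$,
$$\Delta_l\ge\beta(d,k)\,\varepsilon^l\qquad\text{for some }2\le l\le k. \tag{6}$$
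Taking $k=k_d+1$ gives $\varepsilon^2\rho(\mathcal O)\le Cn^{-1/l}\le Cn^{-1/(k_d+1)}$. Theorem 3 yields the upper bound.

**Step 2: A quadrature gives a hard group ordering.** Let $a$ be a quadrature of degree $k_d$, and fix $2\le r\le k_d+1$. Divide $\mathbb R$ into $r$ intervals of equal Gaussian measure.

On step functions for this partition, the map $w\mapsto(\int h_lw\,d\gamma)_{0\le l<r}$ is bijective. Indeed, a polynomial of degree less than $r$ that integrates to zero on each interval has $r$ roots, and so vanishes. We may thus define step functions $w_i^*$ by
$$\int h_lw_i^*\,d\gamma=t^lh_l(a_i),\qquad 0\le l<r .$$
At $t=0$ they equal $1$. Fix $t\in(0,1)$ small enough that $w_i^*\ge1/2$ for every $i$. The quadrature property and bijectivity give $\frac1d\sum_iw_i^*=1$. By (4), the probability measure $w_i^*\gamma$ has the same first $r-1$ moments as $\mathcal N(ta_i,1-t^2)$.

Let $w_{i\kappa}^*$ be the value of $w_i^*$ on the $\kappa$-th interval. Choose integers $n_{i\kappa}=nw_{i\kappa}^*/r+O(1)$ that sum to $n$ in each course. For large $n$, this group ordering satisfies the all $c$-fraction assumption. The values and breakpoints of its step functions $w_i$ are within $O(1/n)$ of those of $w_i^*$. By Lemma 11,
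$$\int x^l\,dF_i=\int x^l\,d\mathcal N(ta_i,1-t^2)+O(n^{-1/2}),\qquad l<r. \tag{7}$$

It follows that $\mu_i=ta_i+O(n^{-1/2})$ and $\varepsilon^2=t^2+O(n^{-1/2})$, and that $\Delta_l=O(n^{-1/2})$ for $1\le l<r$. For $l\ge r$ we have $\Delta_l^2\le dA^l$. Hence $\rho(\mathcal O)\ge cn^{-1/r}$, and Theorem 3 gives
$$R(\mathcal O)\ge cn^{-1/r}. \tag{8}$$
Take $r=k_d+1$. For bounded $n$, the lower bound follows from $R(\mathcal O)\ge1/n$.

**Step 3: Linked ratings are easy.** We use a version of the reweighted mean of [1]. Let $\widetilde y_i$ be the mean rating given in course $i$ by the lowest group. All members of a group have the same expected bias. Hence
$$\widetilde y_i+\frac1d\sum_{i'}(\bar y_{i'}-\widetilde y_{i'})$$
is unbiased for $x_i^*$. Its variance is at most $C/n$ by (5).

**Step 4: A total ordering is equally hard.** Let $\pi$ be the random total ordering in (A2) for the instance of Step 2. Let $F_i^\pi$ be the laws associated with $\pi$. By the law of total variance and (5),
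$$\mathbb E_\pi\sum_{i,\ l<r}\Big(\int x^l\,d(F_i^\pi-F_i)\Big)^2\le\sum_{i,\ l<r}\operatorname{Var}\Big(\frac1n\sum_jg_{ij}^l\Big)\le\frac Cn .$$
So some $\pi$ satisfies (7), and therefore (8). ∎

### B.5 Proof of Theorem 5

The lower bound is (8), applied with $\min\{r,k_d+1\}$ groups. For even $d$, the binary ordering of Section 5 with $\theta=\sqrt\pi/2$ has $\varepsilon^2\to1/2$ and $\Delta_2,\Delta_3=O(n^{-1/2})$. Thus $R_2\ge cn^{-1/4}$.

For the upper bound, Theorem 4 lets us assume $2r\le k_d$. We may also assume $\varepsilon>0$. Choose $i$ with $|\mu_i|\ge\varepsilon$. Every course law has density at most $d$, so $s\ge c$. Let $\lambda$ be the density of $\mathcal N(\mu_i,s^2)$ with respect to $\gamma$. Then
$$(\log\lambda)'(x)=(\mu_i-\varepsilon^2x)/s^2 .$$
Thus $\lambda$ is strictly unimodal, and $|\lambda'|\ge c\varepsilon$ on $[-1/2,1/2]$.

The function $w_i-\lambda$ has at most $r-1$ jumps and at most $r+1$ zeros away from them. It therefore changes sign at most $2r$ times. Choose a polynomial $p$ of degree at most $2r$ with $\|p\|_\gamma=1$ and $p\,(w_i-\lambda)\ge0$ almost everywhere.

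The function $w_i$ is constant on an interval $J\subseteq[-1/2,1/2]$ of length $1/r$. On $J$ we have $|w_i-\lambda(x)|\ge c\varepsilon|x-x_0|$ for some $x_0\in\bar J$. Compactness over $(p,J,x_0)$ gives
$$\int p\,(w_i-\lambda)\,d\gamma\ge c\varepsilon .$$

Expand $p$ in the polynomials $H_l(x-\mu_i;s^2)$. The coefficients are bounded by $C$, so Lemma 11 yields
$$c\varepsilon\le C\max_{2\le l\le2r}\Delta_l+Cn^{-1/2}.$$
Either $\varepsilon^2\le C/n$, or $\Delta_l\ge c\varepsilon\ge c\varepsilon^l$ for some $2\le l\le2r$. In both cases Theorem 3 gives $R(\mathcal O)\le Cn^{-1/(2r)}$. ∎

### B.6 Proof of Theorem 6

Let $n$ be large. We write $L$ for a fixed power of $\log n$, which may change between occurrences. The maximum in the theorem is at least $\frac12\sqrt{\log n}$, so such factors do not affect the claim.

#### B.6.1 Upper bound when $\log d\le2\sqrt{\log n}$

Let $\mathcal O$ be any partial ordering with $\varepsilon>0$. Lemma 7(b) gives $d/\beta(d,k^+)^2\le n^{o(1)}$. By (6) and Lemma 9,
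$$R(\mathcal O)\le L\,n^{-(1-o(1))/k^+}=L\,n^{-(1+o(1))/\log d}.$$

#### B.6.2 Upper bound for total orderings

We show that $R(\mathcal O)\le L\,d^{-1/4+4/l}$ for every fixed even $l$ and all large $n$, uniformly over total orderings.

**Step 1: Reduction.** If $\Delta_q>n^{-1/4}$ for some $2\le q\le l$, the claim follows from Lemma 9, because $d=n^{o(1)}$. Assume otherwise. Then $\operatorname{Var}F_i=s^2+O(n^{-1/4})$ for all $i$.

The set $\{x>\sqrt{2\log d}+1\}$ has Gaussian measure at least $d^{-2}$. It lies at distance at least $1$ from every $\mu_i$. Hence
$$d^{-2}\le\frac1d\sum_i\int(x-\mu_i)^l\,dF_i\le C_l\,(s^l+n^{-1/4}),$$
and so $s^2\ge c_l\,d^{-4/l}$.

**Step 2: Freezing the bias.** Let $m=\mathbb EG$, with rows $m_i$. Under a total ordering, the entries of $G$ are normal order statistics. The sum of their variances is at most $N\,\mathbb EW_2^2(\gamma_N,\gamma)$, where $\gamma_N$ is the empirical law of $N$ normal samples. By [15], $\mathbb EW_2^2(\gamma_N,\gamma)\le C(\log\log N)/N$. Thus $\mathbb E\|G-m\|_F^2\le L$.

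Let $P$ be the centering projection in $\mathbb R^n$, and set
$$V_i=\frac{\|Py_i\|^2}{\sqrt n},\qquad V_i^0=\frac{\|P(\sigma m_i+\eta z_i)\|^2}{\sqrt n}.$$
The vector $V$ can be computed anonymously. Let $E$ be the event that all $|g_{ij}|$ and $|z_{ij}|$ are at most $4\sqrt{\log n}$. It has probability at least $1-1/n$. On $E$ we have $|V_i-V_i^0|\le L\|g_i-m_i\|$. Therefore
$$\mathbb E\big[\|V-V^0\|^2\,\mathbf 1_E\big]\le L. \tag{9}$$

**Step 3: Estimating $\sigma$.** We have
$$\|Pm_i\|^2/n=\operatorname{Var}F_i-\mathbb E\|g_i-m_i\|^2/n=s^2+O(n^{-1/4}).$$
The $V_i^0$ are independent, with bounded fourth central moments. Their means and variances are
$$\mathbb EV_i^0=\frac{\sigma^2\|Pm_i\|^2+\eta^2(n-1)}{\sqrt n},\qquad \operatorname{Var}V_i^0=2(\tau^4-\sigma^4s^4)+O(n^{-1/4}).$$
Let $\Pi$ project $\mathbb R^d$ onto the orthogonal complement of the known vectors $\mathbf 1$ and $(\|Pm_i\|^2)_i$. It annihilates $\mathbb EV^0$ and removes at most two dimensions. Hence
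$$\mathbb E\Big|\frac{\|\Pi V^0\|^2}{2d}-(\tau^4-\sigma^4s^4)\Big|\le Cd^{-1/2}.$$

Put $\widehat\theta=\min\{\widehat v,1\}^2-\|\Pi V\|^2/(2d)$. By (9), Cauchy–Schwarz and the first claim of Lemma 9,
$$\mathbb E\big[|\widehat\theta-\sigma^4s^4|\,\mathbf 1_E\big]\le Ld^{-1/2}.$$
Thus $\widehat\sigma=([\widehat\theta/s^4]_0^1)^{1/4}$ satisfies $\mathbb E(\widehat\sigma-\sigma)^2\le1/n+Ls^{-2}d^{-1/4}$. By Step 1, the estimator $(\bar y_i-\widehat\sigma\mu_i)_i$ has the claimed risk.

#### B.6.3 Lower bound

Let $k=k^-$ and $a$ be as in Lemma 7(a). We construct a total ordering with
$$R(\mathcal O)\ge L^{-1}\min\{d^{-1/4},N^{-1/k}\}. \tag{10}$$

**Step 1: Target distributions.** Put $t=1/\log n$, $s_0^2=1-t^2$ and $B=4\sqrt{\log n}$. Define
$$f_i=\sum_{q=1}^kt^qh_q(a_i)\,h_q,\qquad w_i=1+f_i\mathbf 1_{[-B,B]}-\int_{-B}^Bf_i\,d\gamma .$$
The quadrature property gives $\sum_if_i=0$, so $\frac1d\sum_iw_i=1$.

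We have $t(1+|a_i|)(1+B)\to0$ uniformly in $i$. By (3), it follows that $1/2\le w_i\le2$. By the hypercontractive bound $\|h_q\|_{L^4(\gamma)}\le3^{q/2}$, it also follows that $\|f_i\|_{L^4(\gamma)}\le1$. Since $\gamma(|x|>B)\le n^{-8}$,
$$\|w_i-1-f_i\|_\gamma\le n^{-2}. \tag{11}$$
By (4), the signed measure $(1+f_i)\gamma$ has the same first $k$ moments as $\mathcal N(ta_i,s_0^2)$.

**Step 2: The ordering.** Let $W_i$ be the distribution function of $w_i\gamma$. Rank the students $(i,j)$ by the scores $W_i^{-1}((j-\frac12)/n)$, breaking ties arbitrarily. An initial segment of this ranking that ends at score $x'$ contains $nW_i(x')$ students of course $i$, up to an error of $1$. Its length is therefore within $d$ of $N\Phi(x')$.

Let $\widehat F_i$ and $\Phi_N$ be the empirical distribution functions of row $i$ of $G$ and of all of $G$. The students with $g_{ij}\le x$ form an initial segment of length $N\Phi_N(x)$. Since $w_i\le2$,
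$$\|\widehat F_i-W_i\|_\infty\le3/n+2\|\Phi_N-\Phi\|_\infty .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.9$ we have both $\max_i\|\widehat F_i-W_i\|_\infty\le C/\sqrt N$ and $\max_{i,j}|g_{ij}|\le B$. Fix such a $G$.

Fix a course $i$, and put $\xi_j=(g_{ij}-ta_i)/s_0$. For $1\le l\le k$, let $p(x)=h_l((x-ta_i)/s_0)$. Then $\|p\|_\gamma,\|p'\|_\gamma\le C^l$ by (4), and $|p'|\le L^l$ on $[-B,B]$. By (11), $|\int p\,dW_i|\le C^ln^{-2}$.

Now integrate $\int p\,d(\widehat F_i-W_i)$ by parts. The interval $[-B,B]$ contributes at most $L^l/\sqrt N$. Outside it, $|\widehat F_i-W_i|\le2\Phi(-|x|)$, so the contribution is at most $C^ln^{-4}$. Hence
$$\Big|\frac1n\sum_jh_l(\xi_j)\Big|\le\frac{L^l}{\sqrt N},\qquad1\le l\le k .$$

For a sign $\omega$, write $\xi_j^\omega=\xi_j+\omega/\sqrt n$. By (3) and $1/n\le1/\sqrt N$, there is a fixed power $L_0$ of $\log n$ such that
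$$h_l(\xi_j^\omega)^2\le L_0^l\quad(l\ge1),\qquad \Big(\frac1n\sum_jh_l(\xi_j^\omega)-\frac{\omega\,\mathbf 1\{l=1\}}{\sqrt n}\Big)^2\le\frac{L_0^l}N\quad(1\le l\le k). \tag{12}$$

**Step 3: The hypotheses.** Set
$$\varrho=\frac{\min\{d^{-1/4},N^{-1/k}\}}{\log n},\qquad \theta=\frac{\varrho}{L_0}.$$
The null hypothesis is that of Section B.3. Under the alternative, take $2\sigma^2s_0^2=\theta$ and $\eta^2=1/2-\sigma^2s_0^2$, and let
$$x_i^*=-\sigma ta_i+\sigma s_0\omega_i/\sqrt n,$$
where the $\omega_i$ are independent uniform signs. The random shifts restore the variance that the course means would otherwise lack.

Given $G$, the courses are independent. For course $i$, Lemma 10 applies with $\psi_{jl}=\theta^{l/2}h_l(\xi_j^{\omega})$ and $\omega=\omega_i$.

**Step 4: Cancellation of the first three orders.** Put $\delta=\sqrt{\varrho/d}+\varrho^2+n^{-1/2}$, so that $d\delta^2\to0$. Let $\mathbf v$ be the first coordinate vector. By (12), $\|\psi_j\|^2\le2\varrho$, and
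$$\Big\|\frac1{\sqrt n}\sum_j\psi_j-\omega\sqrt\theta\,\mathbf v\Big\|^2\le\sum_{l=1}^k\frac{\varrho^l}d+n\sum_{l>k}\varrho^l\le\frac{4\varrho}d .$$
In particular, $M\le C\varrho$.

Next consider $\Lambda=\frac1n\sum_j\psi_j\psi_j^\top$. We have $h_1^2=1+\sqrt2h_2$ and $h_1h_2=\sqrt2h_1+\sqrt3h_3$. So (12) gives $\Lambda_{11}=\theta+O(n^{-1/2})$ and $\Lambda_{12}=O(n^{-1/2})$. The entries with $l+l'\ge4$ satisfy $|\Lambda_{ll'}|\le\varrho^{(l+l')/2}$. Thus $\|\Lambda-\theta\mathbf v\mathbf v^\top\|_F\le C\delta$.

Let $p_q=\sum_jX_j^q$. The $L^2$ and $L^6$ norms of Gaussian polynomials of bounded degree are comparable. Hence, in $L^6(\zeta)$,
$$p_1=\omega\sqrt\theta\,\zeta_1+O(\delta),\qquad p_2=\theta\zeta_1^2+O(\delta),\qquad p_3=O(n^{-1/2}).$$
Recall that
$$\mathsf e_1=p_1,\qquad \mathsf e_2=\tfrac12(p_1^2-p_2),\qquad \mathsf e_3=\tfrac16(p_1^3-3p_1p_2+2p_3).$$
The leading term of $\mathsf e_2$ vanishes, and those of $\mathsf e_1$ and $\mathsf e_3$ are odd in $\omega$. Therefore $\mathbb E_\zeta|\mathbb E_\omega\mathsf e_q|^2\le C\delta^2$ for $q=1,2,3$.

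For $q\ge4$ we use Jensen's inequality and Lemma 10(b). By Lemma 10(a), each course has $\chi^2$ divergence at most $C\delta^2+C\varrho^4=o(1/d)$ from the null.

Taking the product over courses and averaging over $G$, the total variation distance is at most $0.1+o(1)$. Under the alternative, $\|x^*\|_2^2/d\ge\sigma^2t^2/4\ge\varrho/L$. This proves (10), and with it the theorem. ∎

### B.7 Proofs of preliminaries

#### B.7.1 Proof of Lemma 8

Since $F_i\le d\gamma$ as measures, Jensen's inequality gives $e^{t\mu_i}\le de^{t^2/2}$ for all $t$. Taking $t=\mu_i$ gives the bound on $\mu_i$.

For the mean of $T_{il}$, condition on $G$ and apply (4) to the noise. For the second moment, replace $F_i$ by $d\gamma$ and apply (4) with $w=\sigma^2+\eta^2$, $u=-\sigma\mu_i$ and $v=-\sigma^2\varepsilon^2$. Finally, (5) gives
$$\operatorname{Var}T_{il}\le\frac l{n^2}\sum_j\mathbb EH_{l-1}(u_{ij};\tau^2)^2 .$$
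The right side equals $1/n$ for $l=1$, and is at most $d(2A)^l/n$ in general. The bound on $\Delta_l$ follows by taking $\sigma=1$ and $\eta=0$. ∎

#### B.7.2 Proof of Lemma 9

We have $y_{ij}-\bar y_i=u_{ij}-T_{i1}$ and
$$D:=\widehat v-\tau^2=\frac1N\sum_{i',j}(u_{i'j}^2-\tau^2)-\frac1d\sum_{i'}T_{i'1}^2 .$$
The first term is centered, with variance at most $4/N$ by (5). The subtracted term is nonnegative, with mean at most $1/n$. Hence $\mathbb E\min\{1,|D|\}^2\le9/n$. Consequently, $W=\min\{1,|T_{i1}|+|D|\}$ satisfies $\mathbb EW^2\le16/n$.

On the event $\{W<1\}$, we have $|H_q(-T_{i1};D)|\le2^qW$ for all $q\ge1$. By (3), on this event
$$|\widehat T-T_{il}|\le W\sum_{q=1}^l\binom lq2^q\,|T_{i,l-q}| .$$
Lemma 8, Cauchy–Schwarz and $2+\sqrt A\le2\sqrt A$ now give
$$\mathbb E\big[|\widehat T-\sigma^l\alpha_{il}|\,\mathbf 1\{W<1\}\big]\le5\sqrt{d(4A)^l/n}.$$

Also, $|\widehat\sigma-\sigma|^l\le|\widehat\sigma^l-\sigma^l|\le|\widehat T-\sigma^l\alpha_{il}|/\Delta_l$. By Jensen's inequality and $\mathbb P(W=1)\le16/n$,
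$$\mathbb E(\widehat\sigma-\sigma)^2\le\frac{16}n+20A\Big(\frac d{n\Delta_l^2}\Big)^{1/l}.$$
The risk bound follows from $\widehat x^{(l)}_{i'}-x_{i'}^*=T_{i'1}+(\sigma-\widehat\sigma)\mu_{i'}$. ∎

#### B.7.3 Proof of Lemma 10

**Part (a).** Write $(n)_q=n(n-1)\cdots(n-q+1)$. Expanding the product gives $dP/dQ^{\otimes n}=\sum_{S\subseteq[n]}K_{|S|}(y_S)$, where
$$K_q=\mathbb E_\omega\,\frac1{(n)_q}\sum_{j_1,\dots,j_q\text{ distinct}}\psi_{j_1}\otimes\cdots\otimes\psi_{j_q}.$$
The $\psi_j$ are centered, so these terms are orthogonal. Thus $\chi^2=\sum_{q\ge1}\binom nq\|K_q\|^2$.

For a symmetric tensor $K$ of order $q$, Wick's formula gives $\mathbb E|\langle K,\zeta^{\otimes q}\rangle|^2=q!\,\|K\|^2$. Here $\langle K_q,\zeta^{\otimes q}\rangle=q!\,n^{q/2}\,\mathbb E_\omega\mathsf e_q(X)/(n)_q$. Hence
$$\binom nq\|K_q\|^2=\frac{n^q}{(n)_q}\,\mathbb E_\zeta|\mathbb E_\omega\mathsf e_q(X)|^2 .$$
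It remains to use $(n)_q\ge(n/e)^q$.

**Part (b).** Assume $M>0$ and let $t^2=1/(4M)$. Multiplying $\zeta$ by a phase preserves its law, so the $\mathsf e_q(X)$ are orthogonal. Since $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$, Cauchy–Schwarz gives
$$\sum_qt^{2q}\,\mathbb E|\mathsf e_q(X)|^2=\mathbb E\prod_j|1+tX_j|^2\le\Big(\mathbb Ee^{4t\operatorname{Re}\sum_jX_j}\cdot\mathbb Ee^{2t^2\sum_j|X_j|^2}\Big)^{1/2}.$$

The first expectation on the right equals $\exp(4t^2\|\sum_j\psi_j\|^2/n)$. The second equals $\prod_\lambda(1-2t^2\lambda)^{-1}$, where $\lambda$ runs over the eigenvalues of $\frac1n\sum_j\psi_j\psi_j^\top$. As $2t^2\lambda\le1/2$, it is at most $\exp(4t^2\sum_j\|\psi_j\|^2/n)$. So the left side is at most $e^{2t^2M}<2$.

**Part (c).** If $M\le1/(8e)$, parts (a) and (b) give $\chi^2\le16eM$. Then $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le5\sqrt M$. Otherwise $5\sqrt M>1$. ∎

#### B.7.4 Proof of Lemma 11

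Let $\Phi_N$ be the empirical distribution function of the $N$ normal samples in (A2). Each group receives a fixed block of order statistics, in uniformly random order. Therefore
$$\int p\,dF_i=\mathbb E\int_0^1p\big(\Phi_N^{-1}(u)\big)\,w_i\big(\Phi^{-1}(u)\big)\,du .$$
Since $0\le w_i\le d$, the difference in the lemma is at most
$$d\,\mathbb E\int_0^1\big|p(\Phi_N^{-1}(u))-p(\Phi^{-1}(u))\big|\,du\le d\int|p'(x)|\ \mathbb E|\Phi_N(x)-\Phi(x)|\,dx .$$
Finally, $\mathbb E|\Phi_N-\Phi|\le\sqrt{\Phi(1-\Phi)/N}$. ∎
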